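\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Rs}{\mathcal R_{\rm stab}}
\newcommand{\jj}{\mathrm j}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Polynomial-Time Global $H_\infty$ Optimization of the $Q$-Filter Time Constant in SISO Disturbance Observers under Affine Box Uncertainty, with Sharp Bounds on the Size of the Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how the exact tuning of a single-input/single-output (SISO) disturbance observer scales with the number $p$ of uncertain plant parameters. The parameters range over a box and enter the plant numerator and denominator affinely, and the characteristic polynomial has fixed degree. The time constant of a fixed-shape $Q$-filter is chosen to minimize the worst-case $H_\infty$ deviation from the nominal reference response. Kim and Chen recently solved this problem by a finite computation whose number of tests can be exponential in $p$. For rational data, we compute the performance epigraph, the infimum, the attainment decision, and the optimizer set in time $p^4$ times a polynomial in the order, the coefficient length, and $\log p$. We also prove that, at fixed order, the robust-stability domain and the optimizer set have $O(p^3)$ components. The key is a Riccati equation in the time constant whose coefficients do not involve the uncertain plant. Plant families of order $26$ with a first-order filter attain both exponents. In one family, every quantifier-free description of the epigraph has $\Omega(p^4)$ monomials. In the other, the stability domain and the optimizer set have $\Omega(p^3)$ components.
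\end{abstract}

\section{Introduction}

A disturbance observer (DOB) is an inner loop that makes an uncertain plant imitate a nominal model within the bandwidth of a low-pass $Q$-filter \citep{Chen2016}. The classical stability theory treats sufficiently small filter time constants \citep{ShimJo2009}. For non-minimum-phase plants this regime may be unavailable. The admissible time constants can then form several intervals, and selecting the best one is a global optimization problem.

\citet{KimChen2026} posed this problem for a plant that depends affinely on a vector $\theta$ in a $p$-dimensional box $\Theta$. Write $T_{yr}$ and $T_{\rm n}$ for the actual and nominal reference responses, $W$ for a stable weight, and $\Rs$ for the set of robustly stabilizing time constants. Their criterion is
\begin{equation}
 \inf_{\tau\in\Rs}\ \sup_{\theta\in\Theta}
 \bigl\|W\bigl(T_{yr}(\cdot;\tau,\theta)-T_{\rm n}\bigr)\bigr\|_\infty .
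 \label{eq:problem}
\end{equation}
Their main theorem states that the epigraph of the objective, the infimum, its attainment, and the optimizer set are finitely computable. The procedure eliminates $p$ variables to obtain $\Rs$ and tests up to $\binom{2^p}{2}$ segments between vertices of $\Theta$. It comes with no bound on the running time or on the size of the answer.

Several related questions have been studied. The Edge theorem \citep{Bartlett1988} and its frequency-response counterpart \citep{Fu1990} reduce the box to its $p2^{p-1}$ edges. For the stability of a fixed loop, most of these can be discarded by following the value polygon along the frequency axis \citep{KrausTruol1991,Sideris1991}. \citet{TanAtherton2000} use this idea for frequency responses with independent numerator and denominator uncertainty. The $D$-decomposition method counts the stability intervals of a gain for a known plant \citep{GryazinaPolyak2006} and has robust versions \citep{Gryazina2008}. Recently, \citet{Corniquel2026} gave a certified description of the $L_\infty$ norm as a function of one parameter, without a maximization over uncertainty. To our knowledge, the worst-case dependence of \eqref{eq:problem} on $p$ has not been determined.

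Under the fixed-degree conditions of Assumption~\ref{ass:standing}, and with $n$ bounding the degrees of the data, we prove the following.
\begin{enumerate}[label=(\roman*)]
\item A single list of at most $8np^4$ edges gives both $\Rs$ and the objective exactly, for every $\tau$ (Theorem~\ref{thm:edge}).
\item For data with $\beta$-bit integer coefficients, all outputs in the theorem of Kim and Chen are computable in $p^4(n+\beta+\log p)^{O(1)}$ bit operations. The algebraic degree of the optimal value is bounded independently of $p$ (Theorem~\ref{thm:main}).
\item The set $\Rs$, the optimizer set, and every sublevel set of the objective have $n^{O(1)}p^3$ components (Theorem~\ref{thm:cubic}).
\item Already for $n=26$, the exponent $4$ is optimal for the edge list and for computing the epigraph, and the exponent $3$ is optimal for the component counts (Theorems~\ref{thm:lower4} and~\ref{thm:lower3}).
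\end{enumerate}
The model and the error factorization are those of Kim and Chen. Enumerating the faces of a low-dimensional zonotope is a standard method in fixed-rank optimization \citep{Allemand2001,OnnRothblum2004}, and Section~\ref{sec:reduction} applies it along the frequency axis. Encoding discrete choices by points on a parabola is familiar from hardness proofs in quadratic programming \citep{PardalosVavasis1991,Matsui1996}. The principal new ingredients are the dimension reduction behind (iii) and the DOB loops that attain the bounds in (iv).

\section{DOB model and global tuning objective}

\subsection{Plant family and characteristic polynomial}

After an affine change of parameters, $\Theta=[0,1]^p$. The plant is $P=N/D$, where
\[
 N(s,\theta)=N_0(s)+\sum_{k=1}^p\theta_kN_k(s),\qquad
 D(s,\theta)=D_0(s)+\sum_{k=1}^p\theta_kD_k(s).
\]
The nominal model, controller, weight, and filter shape are $P_{\rm n}=N_{\rm n}/D_{\rm n}$, $C=N_C/D_C$, $W=N_W/D_W$, and $\overline Q=\overline N_Q/\overline D_Q$. All these polynomials are real and have degree at most $n$, where $n\ge2$. For $\tau>0$, put $N_Q=\overline N_Q(\tau s)$, $D_Q=\overline D_Q(\tau s)$, and $Q=N_Q/D_Q$. The loop equations for the reference response are
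\[
 y=Pu,\qquad u=C(r-y)-Q(P_{\rm n}^{-1}y-u).
\]
With $\chi_{\rm n}:=D_{\rm n}D_C+N_{\rm n}N_C$ and $\Delta_P:=ND_{\rm n}-N_{\rm n}D$, the characteristic polynomial is
\begin{equation}
 \delta(s;\tau,\theta)=N\chi_{\rm n}D_Q-D_C(D_Q-N_Q)\Delta_P .
 \label{eq:delta}
\end{equation}
The set $\Rs$ consists of the $\tau>0$ for which $\delta$ is Hurwitz for all $\theta\in\Theta$. Under the realization conditions of \citet[Proposition~1]{KimChen2026}, this is robust internal stability.

\subsection{Reference-response recovery channel}

The two responses are $T_{yr}=N_{\rm n}N_CND_Q/\delta$ and $T_{\rm n}=N_{\rm n}N_C/\chi_{\rm n}$. By \eqref{eq:delta}, the error $E_r:=T_{yr}-T_{\rm n}$ satisfies
\begin{equation}
 Z:=WE_r=\frac BA,\qquad
 B:=N_WN_{\rm n}N_CD_C(D_Q-N_Q)\Delta_P,\qquad A:=D_W\chi_{\rm n}\delta .
 \label{eq:Z}
\end{equation}
Each of $\delta$, $A$, and $B$ has the form $c_1N+c_2D$, with $c_1,c_2$ polynomials in $(s,\tau)$.

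\begin{assumption}[Standing conditions]\label{ass:standing}
The polynomials $\chi_{\rm n}$, $D_W$, and $\overline D_Q$ are Hurwitz, and $\overline Q(0)=1$. On $(0,\infty)\times\Theta$, the polynomial $\delta$ has a common degree and a positive leading coefficient. The set $\Rs$ is nonempty, and $Z$ is proper on $\Rs\times\Theta$.
\end{assumption}

These conditions follow from Assumptions~1 and~2 of Kim and Chen. For $\tau\in\Rs$ define the finite number $J(\tau):=\max_{\theta\in\Theta}\|Z(\cdot;\tau,\theta)\|_\infty^2$, and set
\[
 \operatorname{epi}J:=\{(\tau,g):\tau\in\Rs,\ J(\tau)\le g\},\qquad
 S_g:=\{\tau\in\Rs:J(\tau)\le g\},
\]
\[
 g^\star:=\inf_{\tau\in\Rs}J(\tau),\qquad \mathcal T^\star:=S_{g^\star}.
\]
The sets just defined are semialgebraic by the Tarski--Seidenberg theorem.

We say that the data are \emph{integer data of length $\beta$} if all given polynomials have integer coefficients of at most $\beta$ bits. We then write $L:=n+\beta+\log p$. Rational data take this form after each numerator--denominator pair is rescaled, with $\beta$ polynomial in the input length. Running times count bit operations on a random-access machine. Constants in $O(\cdot)$ are absolute unless stated otherwise.

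\begin{proposition}[Riccati equation in the time constant]\label{prop:riccati}
Let $w:=WT_{\rm n}$, $X:=1-Q$, and $\dot X:=\partial_\tau X$. For $\tau\in\Rs$, $\theta\in\Theta$, and $s=\jj\omega$,
\begin{equation}
 wX\,\partial_\tau Z=\dot X\,Z\,(w+Z).
 \label{eq:riccati}
\end{equation}
Moreover, $Z=0$ whenever $wX=0$, and in particular at $\omega=0$.
\end{proposition}

\begin{proof}
Put $a:=N\chi_{\rm n}$ and $b:=D_C\Delta_P$, which do not depend on $\tau$. Then $a-Xb=\delta/D_Q\ne0$, and
\[
 Z=\frac{wXb}{a-Xb},\qquad w+Z=\frac{wa}{a-Xb},\qquad
 \partial_\tau Z=\frac{w\dot Xab}{(a-Xb)^2}.
\]
Both claims follow, since $X=0$ at $\omega=0$.
\end{proof}

\section{Reduction of the uncertainty box}\label{sec:reduction}

Interiors and boundaries of planar sets are taken in $\mathbb C$, so a segment is its own boundary. We use one elementary fact repeatedly.

\begin{lemma}[Limits of convex sets]\label{lem:limit}
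Let compact convex sets $\mathcal K_i\subset\mathbb C$ converge to $\mathcal K$ in the Hausdorff metric. Each interior point of $\mathcal K$ lies in $\mathcal K_i$ for all large $i$. Each boundary point of $\mathcal K$ is a limit of boundary points of the $\mathcal K_i$.
\end{lemma}

\begin{proof}
The support functions converge uniformly on the unit circle, which gives the first claim. Any disc centered at a boundary point of $\mathcal K$ contains, for large $i$, a point of $\mathcal K_i$ and a point outside $\mathcal K_i$. It therefore meets $\partial\mathcal K_i$.
\end{proof}

\subsection{A list of edges that depends only on the plant}

\begin{proposition}[Covering list]\label{prop:list}
There is a list $\mathcal E$ of at most $8np^4$ edges of $\Theta$ with the following property. For all $\omega\ge0$ and $c_1,c_2\in\mathbb C$, every boundary point of
\begin{equation}
 \{c_1N(\jj\omega,\theta)+c_2D(\jj\omega,\theta):\theta\in\Theta\}
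 \label{eq:polygon}
\end{equation}
is attained on an edge in $\mathcal E$. For integer data, the pairs $(N,D)$ at the endpoints of these edges are computable in $p^4L^{O(1)}$ bit operations.
\end{proposition}

\begin{proof}
For $p\le3$ take all edges. Let $p\ge4$. Write $\eta=\omega^2$ and $F(\jj\omega)=F_R(\eta)+\jj\omega F_I(\eta)$ for a real polynomial $F$. Define
\[
 \Psi_k^\varepsilon(\eta):=(N_{k,R},N_{k,I},D_{k,R},D_{k,I})(\eta)+\varepsilon(1,k,k^2,k^3)\in\mathbb R^4,
\]
and let $\mathcal Z^\varepsilon(\eta)$ be the image of $\Theta$ under $\theta\mapsto\Psi_0^\varepsilon+\sum_k\theta_k\Psi_k^\varepsilon$. The polygon \eqref{eq:polygon} equals $\Pi\mathcal Z^0(\eta)$ for a real-linear map $\Pi:\mathbb R^4\to\mathbb C$.

\emph{Construction.} For a triple $I=\{k_1<k_2<k_3\}\subset\{1,\ldots,p\}$ and an index $l\in\{1,\ldots,p\}\setminus I$, consider
\begin{equation}
 \det\bigl[\Psi^\varepsilon_{k_1},\Psi^\varepsilon_{k_2},\Psi^\varepsilon_{k_3},\Psi^\varepsilon_l\bigr].
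 \label{eq:det}
\end{equation}
Its $\varepsilon^4$ coefficient is a nonzero Vandermonde determinant. Let $d_{I,l}(\eta)$ be the coefficient of the lowest power of $\varepsilon$ that is not the zero polynomial. Adding the row degrees gives $\deg d_{I,l}\le2(n-1)$. For fixed $I$, the roots of these polynomials cut $(0,\infty)$ into at most $1+2(n-1)(p-3)\le2np$ open intervals.

For each interval and each sign $\pm$, take the three-dimensional face of $\Theta$ on which the coordinates in $I$ are free and
\[
 \theta_l=1\ \text{ if }\pm d_{I,l}>0,\qquad \theta_l=0\ \text{ otherwise}.
\]
Put its twelve edges in $\mathcal E$. The total is at most $24\binom p3\cdot2np\le8np^4$.

\emph{Covering.} First let $\eta>0$ be a root of no $d_{I,l}$. For small $\varepsilon>0$, each determinant \eqref{eq:det} has the nonzero sign of $d_{I,l}(\eta)$. Any four generators of $\mathcal Z^\varepsilon(\eta)$ are then independent. Hence each facet is parallel to exactly three generators and is the injective image of one of the faces above. Consequently, every edge of $\mathcal Z^\varepsilon(\eta)$ is the image of an edge in $\mathcal E$.

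A supporting line of $\Pi\mathcal Z^\varepsilon(\eta)$ meets this polygon in the image of a face of $\mathcal Z^\varepsilon(\eta)$. The vertex--edge graph of that face is connected, and its image contains both ends of the intersection. It therefore covers the intersection. Thus the images of the edges in $\mathcal E$ cover the boundary of $\Pi\mathcal Z^\varepsilon(\eta)$.

The union of the edges in $\mathcal E$ is compact, so Lemma~\ref{lem:limit} lets us pass to $\varepsilon=0$. A second passage to the limit, in $\omega$, treats the finitely many excluded frequencies.

\emph{Cost.} For each $I$, compute the $d_{I,l}$ and sort their $O(np)$ positive roots. Each determinant, root isolation, and comparison costs $L^{O(1)}$. Sweep the roots in increasing order, maintaining the sums of $(N_l,D_l)$ over the indices with $d_{I,l}>0$ and over those with $d_{I,l}<0$. A root of $d_{I,l}$ moves at most the term with index $l$. The endpoint pairs are obtained from these sums by a bounded number of additions. The cost per triple is $pL^{O(1)}$.
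\end{proof}

\subsection{Stability and performance on the listed edges}

\begin{theorem}[Edge reduction]\label{thm:edge}
Under Assumption~\ref{ass:standing}, a time constant $\tau>0$ belongs to $\Rs$ if and only if $\delta(\cdot;\tau,\theta)$ is Hurwitz on every edge in $\mathcal E$. In that case,
\[
 J(\tau)=\max_{e\in\mathcal E}\ \max_{\theta\in e}\|Z(\cdot;\tau,\theta)\|_\infty^2 .
\]
\end{theorem}

\begin{proof}
Necessity is clear. Suppose that the listed edges are Hurwitz. By Proposition~\ref{prop:list}, zero is never a boundary point of $\delta(\jj\omega;\tau,\Theta)$. The set of $\omega\ge0$ for which this polygon contains zero is closed, and by Lemma~\ref{lem:limit} it is open in $[0,\infty)$. It is bounded because the leading coefficient of $\delta$ is bounded away from zero on $\Theta$. Hence it is empty. No member of the connected fixed-degree family has an imaginary root, and some member is Hurwitz, so all are.

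Now fix $\tau\in\Rs$ and $\omega\ge0$, and let $z$ be a value of $Z(\jj\omega;\tau,\cdot)$ of largest modulus. We may assume $z\ne0$. The image of $\Theta$ under $B-\varrho zA$ contains zero for $\varrho=1$ and omits it for every $\varrho>1$. By Lemma~\ref{lem:limit}, zero is a boundary point when $\varrho=1$. Proposition~\ref{prop:list} gives a point of a listed edge at which $B=zA$, that is, $Z=z$.
\end{proof}

\section{Computation of the global infimum and optimizer set}

\subsection{The polynomial-time procedure}

We use three published results. In each of them the number of variables is bounded.
\begin{enumerate}[label=(R\arabic*)]
\item Consider a first-order real formula with boundedly many atoms, of degree at most $d\ge2$ and with $b$-bit integer coefficients. An equivalent quantifier-free formula is computable in $(db)^{O(1)}$ bit operations. It has $d^{O(1)}$ atoms, of degree $d^{O(1)}$ and with coefficients of $bd^{O(1)}$ bits \citep{Renegar1992}, \citep[Chapter~14]{Basu2006}.
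\item Let $\mathcal F\subset\mathbb Z[\tau,g]$ be finite. Its cylindrical projection set consists of leading coefficients and principal subresultant coefficients, each formed from truncations of at most two members of $\mathcal F$ or their $\tau$-derivatives. On an interval containing no root of a nonzero projection polynomial, the set of sign patterns that $\mathcal F$ takes on the line $g=\mathrm{const}$ does not change \citep[Chapters~5 and~11]{Basu2006}.
\item If an algebraic number has degree at most $d$ and height at most $2^b$, its minimal polynomial is computable in polynomial time from an approximation with $(d+b)^{O(1)}$ bits \citep{Kannan1988}.
\end{enumerate}

\begin{theorem}[Polynomial-time global tuning]\label{thm:main}
Under Assumption~\ref{ass:standing} and for integer data, a deterministic algorithm computes the following in $p^4L^{O(1)}$ bit operations.
\begin{enumerate}[label=(\roman*)]
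\item A quantifier-free description of $\operatorname{epi}J$ with $n^{O(1)}p^4$ monomials in total.
\item The domain $\Rs$, as a sorted list of intervals.
\item The minimal polynomial of $g^\star$ and an isolating interval.
\item The set $\mathcal T^\star$, as a sorted list of points and intervals. The list is empty exactly when the infimum is not attained.
\end{enumerate}
The number $g^\star$ and all finite endpoints in these lists have degree $n^{O(1)}$ over $\mathbb Q$, whatever the value of $p$.
\end{theorem}

\begin{proof}
\emph{Step 1: edge conditions.} Compute $\mathcal E$, and parametrize each $e\in\mathcal E$ by $\lambda\in[0,1]$. Let $\mathcal R_e$ be the set of $\tau>0$ such that
\[
 \delta(\sigma+\jj\omega;\tau,\lambda)\ne0\qquad
 \text{for all }\sigma\ge0,\ \omega\in\mathbb R,\ \lambda\in[0,1].
\]
Let $\mathcal P_e$ be the set of $(\tau,g)$ such that $\tau\in\mathcal R_e$ and
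\[
 g|A(\jj\omega;\tau,\lambda)|^2-|B(\jj\omega;\tau,\lambda)|^2\ge0\qquad
 \text{for all }\omega\in\mathbb R,\ \lambda\in[0,1].
\]
These formulas have degree $O(n)$ and boundedly many variables and atoms. Apply (R1) to each. By Theorem~\ref{thm:edge}, $\Rs=\bigcap_e\mathcal R_e$ and $\operatorname{epi}J=\bigcap_e\mathcal P_e$. This proves (i).

\emph{Step 2: slices.} Each $\mathcal R_e$ is a union of $n^{O(1)}$ points and intervals. The endpoints are roots of integer polynomials of degree $n^{O(1)}$ with coefficients of $L^{O(1)}$ bits, so two endpoints can be compared in time $L^{O(1)}$. Sorting all endpoints and sweeping once yields the intersection in time $p^4L^{O(1)}$. This proves (ii).

The same procedure, applied to the slices of the $\mathcal P_e$, computes $S_g$ for any algebraic $g$ of degree $n^{O(1)}$ whose description has $L^{O(1)}$ bits. Here $g$ is treated as one more variable, fixed by its minimal polynomial and isolating interval.

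\emph{Step 3: the infimum.} The set $S_g$ is empty for $g<g^\star$ and nonempty for $g>g^\star$. By (R2), applied to the polynomials of Step~1, $g^\star$ is a root of a nonzero projection polynomial. The projection set is not computed. We use only that each member comes from at most two polynomials, so it has degree $n^{O(1)}$ and coefficients of $L^{O(1)}$ bits. By the standard bounds on factors and roots, $g^\star$ has degree $n^{O(1)}$, and its height and magnitude are at most $2^{L^{O(1)}}$.

Bisection with $L^{O(1)}$ calls to Step~2 now gives the accuracy required by (R3) and by root separation. This proves (iii).

\emph{Step 4: the optimizers.} Apply Step~2 with $g=g^\star$. This proves (iv) and the remaining degree bound.
\end{proof}

The proof also covers real-algebraic data given as integer polynomials in one algebraic number $\alpha$. It suffices to treat $\alpha$ as one more variable, adding its degree to $n$ and the length of its description to $\beta$.

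\subsection{The number of components}

Theorem~\ref{thm:edge} bounds the number of components of $S_g$ by $n^{O(1)}p^4$. We now remove a factor $p$.

Two counting results are needed \citep[Chapter~7]{Basu2006}. A real algebraic set in a space of bounded dimension, defined by polynomials of degree at most $d\ge2$, has $d^{O(1)}$ components. If the set has dimension at most two, then $m$ polynomials of degree at most $d$ take $d^{O(1)}m^2$ sign patterns on it.

\begin{lemma}[Zeros over a surface]\label{lem:surface}
Let $\Sigma\subset\mathbb R^5$ be a real algebraic set of dimension at most two. Let $f(x,\theta)=f_0(x)+\sum_{k=1}^p\theta_kf_k(x)$, with $f_k:\mathbb R^5\to\mathbb C$ polynomial. If the $f_k$ and the equations of $\Sigma$ have degree at most $d\ge2$, then
\[
 \Sigma_\Theta:=\{x\in\Sigma:0\in f(x,\Theta)\}
\]
has $d^{O(1)}p^3$ components.
\end{lemma}

\begin{proof}
For $x\in\Sigma$, an index $k$, and a sign $\pm$, define an edge $e_k^\pm(x)$ of $\Theta$ as follows. The coordinate $\theta_k$ is free. For $l\ne k$, set $\theta_l=1$ if the list
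\[
 \pm\Im(\overline{f_k}f_l),\qquad (k-l)\Re f_l,\qquad (k-l)\Im f_l
\]
has a first nonzero entry and that entry is positive. Otherwise set $\theta_l=0$.

These edges cover the boundary of $f(x,\Theta)$. This is clear if the polygon is a point. Otherwise fix a side. For each nonzero $f_k$ parallel to it, choose the sign so that $\pm\Im(\overline{f_k}\,\cdot)$ is maximized on that side. The first entry of the list gives each nonparallel generator the value it has on the side. The other two entries place each parallel generator at its lexicographically larger end if $l<k$, and at its smaller end if $l>k$. As $k$ increases, the resulting segments traverse the side.

For fixed $k$, the edges $e_k^\pm(x)$ are determined by the signs of at most $3p$ polynomials. Hence only $d^{O(1)}p^3$ edges occur as $k$ and $x$ vary. For each such edge $e$, the set $\Sigma_e:=\{x\in\Sigma:0\in f(x,e)\}$ has $d^{O(1)}$ components. Indeed, it is the projection of an algebraic set in $\mathbb R^7$, obtained by writing $\lambda\in[0,1]$ as $\lambda(1-\lambda)=\lambda_1^2$.

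Let $\mathcal C$ be a component of the closed semialgebraic set $\Sigma_\Theta$. If $0\in\partial f(x,\Theta)$ for some $x\in\mathcal C$, then $\mathcal C$ meets some $\Sigma_e$, and therefore contains one of its components. Otherwise, Lemma~\ref{lem:limit} shows that $\mathcal C$ is open in $\Sigma$. It is also closed, so it is a component of $\Sigma$. Adding the two counts proves the lemma.
\end{proof}

\begin{theorem}[Cubic bound]\label{thm:cubic}
Under Assumption~\ref{ass:standing}, the sets $\Rs$, $\mathcal T^\star$, and $S_g$ for every $g\ge0$ have $n^{O(1)}p^3$ components.
\end{theorem}

\begin{proof}
Use coordinates $(\tau,\omega,z,\upsilon)\in\mathbb R^2\times\mathbb C\times\mathbb R\cong\mathbb R^5$.

\emph{Stability.} Apply Lemma~\ref{lem:surface} to $\Sigma=\{z=0,\ \tau\upsilon^2=1\}$ and $f=\delta(\jj\omega;\tau,\theta)$. Projecting to the $\tau$-axis shows that the set of $\tau>0$ at which some $\delta$ has an imaginary root has $n^{O(1)}p^3$ components. Because the degree of $\delta$ is fixed, $\Rs$ is a union of components of the complement.

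\emph{Sublevel sets.} Choose one point in each component of $S_g$, and sort these points. By the first part, only $n^{O(1)}p^3$ consecutive pairs lie in different components of $\Rs$. Call every other consecutive pair $\tau_1<\tau_2$ a gap. For each gap, $[\tau_1,\tau_2]\subset\Rs$, and $J>g$ somewhere in this interval. There are finitely many gaps, so we can fix $g'>g$ such that $J>g'$ somewhere in each.

With $w$, $X$, and $\dot X$ evaluated at $s=\jj\omega$, define $\Sigma$ by
\begin{equation}
 |z|^2=g',\qquad
 \Re\bigl[\,\overline{wX}\,\dot X\,(w+z)\bigr]=0,\qquad
 \tau\upsilon^2|wX|^2=1 .
 \label{eq:Sigma}
\end{equation}
The denominators do not vanish for real $\tau$ and $\omega$. Clearing them gives polynomial equations of degree $O(n)$.

We claim that $\dim\Sigma\le2$. The last equation forces $\tau>0$ and $wX\ne0$, hence $\omega\ne0$, and it leaves two values of $\upsilon$. It has no solution if $\overline Q$ is constant. Otherwise $\dot X=-\jj\omega\overline Q'(\jj\tau\omega)$ vanishes only on finitely many curves $\tau\omega=\mathrm{const}$. Over these curves, $z$ ranges over a circle. Elsewhere the second equation defines a line in $z$, which meets the circle in at most two points. This proves the claim.

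Apply Lemma~\ref{lem:surface} with $f=B-zA$, and let $T$ be the projection of $\Sigma_\Theta$ to the $\tau$-axis. Then $T$ has $n^{O(1)}p^3$ components. It is disjoint from $S_g$, since a point of $T\cap\Rs$ has $J\ge g'$. It therefore suffices to show that $T$ meets $(\tau_1,\tau_2)$ for every gap, because different gaps then contain different components of $T$.

Choose $\theta$ such that the continuous function
\[
 \omega\longmapsto\max_{\tau\in[\tau_1,\tau_2]}|Z(\jj\omega;\tau,\theta)|^2
\]
exceeds $g'$ somewhere. This function vanishes at $\omega=0$, so it equals $g'$ at some $\omega$. At that frequency the maximizing $\tau$ is interior, since $J(\tau_1)$ and $J(\tau_2)$ are less than $g'$. Thus $|Z|^2=g'$ and $\Re(\partial_\tau Z/Z)=0$. By Proposition~\ref{prop:riccati}, $wX\ne0$, and $z=Z$ satisfies \eqref{eq:Sigma} for a suitable $\upsilon$. Hence $\tau\in T$.
\end{proof}

\section{Case study: plant families that attain the bounds}

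\subsection{Problem data and the resonant mode}

Throughout this section,
\begin{equation}
 P_{\rm n}=\frac1{s+1},\qquad C=1,\qquad Q=\frac1{\tau s+1},\qquad t:=\frac1\tau .
 \label{eq:loop}
\end{equation}
We design a lightly damped closed-loop mode whose frequency is close to $\sqrt t$ and whose damping is a prescribed function of $t$ and the parameters.

Let $\Xi\subset\mathbb R^{16}$ be the box of tuples $\xi=(\xi_0,\xi_1,\xi_2,\xi_3)$ in which $\xi_0,\xi_1,\xi_2$ are polynomials of degree at most four with coefficients in $[-1,1]$, and $\xi_3\in[1,2]$ is a number. The prescribed function is
\begin{equation}
 \Phi(t,\xi):=\frac{\xi_0(t)}{\xi_3}-\frac{\xi_1(t)\xi_2(t)}{\xi_3^2}.
 \label{eq:Phi}
\end{equation}
Let $\Gamma_N(\zeta):=\sum_{i=0}^{10}\binom{20}i\zeta^i$ and $\Gamma(\zeta):=\Gamma_N(\zeta)/(1+\zeta)^{20}$. This filter has relative degree ten and satisfies $\Gamma(\zeta)=1+O(\zeta^{11})$ near zero. For small $\mu>0$, put $\varepsilon:=\mu^{10}$ and
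\begin{align*}
 U&:=\xi_3+\varepsilon s\,\xi_2(-s^2)\,\Gamma(\mu s),&
 V&:=\bigl[\varepsilon\xi_1(-s^2)+\varepsilon^2s\,\xi_0(-s^2)\bigr]\Gamma(\mu s),\\
 h&:=(1+\mu s)^{20}(1+\varepsilon^3s)^4,&
 \Lambda&:=(1+\varepsilon^6s^2)^2/(1+\varepsilon^3s)^4 .
\end{align*}
Define the plant by
\begin{equation}
 N:=h\Lambda(U+V),\qquad D:=s(s+2)hU-N .
 \label{eq:plant}
\end{equation}
These are polynomials of degrees $24$ and $26$. They are affine in $\xi$, and their leading coefficients are positive multiples of $\xi_3$. With $R:=\Lambda(1+V/U)-1$, equations \eqref{eq:delta} and \eqref{eq:Z} become
\begin{align}
 \delta&=(s+2)N+\tau s(N+D)=(s+2)\,hU\,(1+\tau s^2+R),\label{eq:deltaR}\\
 E_r&=\frac{\tau s\,(1-s+R)}{(s+2)(1+\tau s^2+R)} .\label{eq:ER}
\end{align}
In particular, $\delta$ has degree $27$ and a positive leading coefficient.

\begin{lemma}[Prescribed damping]\label{lem:realize}
There are $\mu_0>0$ and a function $\Phi_\mu(t,\xi)$, real analytic in $(\mu,t,\xi)$ near $[0,\mu_0]\times[1,2]\times\Xi$, with $\Phi_0=\Phi$, such that the following statements hold for $0<\mu\le\mu_0$, $t\in[1,2]$, and $\xi\in\Xi$.
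\begin{enumerate}[label=(\roman*)]
\item The polynomial $\delta$ is Hurwitz if and only if $\Phi_\mu(t,\xi)>0$. In that case,
\[
 \|E_r\|_\infty=\frac1{\varepsilon^2c(t)\,\Phi_\mu(t,\xi)},\qquad
 c(t):=t\sqrt{\frac{t+4}{t+1}} .
\]
\item If $\xi_1$ is nonconstant and its leading coefficient has modulus at least $\mu$, then $N$ and $D$ are coprime.
\end{enumerate}
\end{lemma}

\begin{proof}
All estimates below are uniform in $(t,\xi)$.

\emph{Localization.} Since $\Gamma_N(-1)=\binom{19}{10}\ne0$, we can fix $c_0\in(0,1/2)$ such that $\Gamma_N$ has no zero in $|1+\zeta|\le c_0$. For $k\le9$, the function $\varepsilon s^k\Gamma(\mu s)=\mu^{10-k}(\mu s)^k\Gamma(\mu s)$ is $O(\mu)$ outside the disc $\mathbb D:=\{|1+\mu s|\le c_0\}$. Hence
\begin{equation}
 U=\xi_3+O(\mu),\qquad V=O(\mu)\qquad\text{outside }\mathbb D .
 \label{eq:UV}
\end{equation}
In the closed right half-plane, $|\Lambda|\le1$. For small $\mu$ it follows that $hU\ne0$ and $|R|\le3$ there.

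On bounded sets of $s$, we have $\Gamma(\mu s)=1+O(\varepsilon\mu)$ and $\Lambda=1+O(\varepsilon^3)$, so
\[
 R=\frac{\varepsilon\xi_1(-s^2)+\varepsilon^2s\,\xi_0(-s^2)}{\xi_3+\varepsilon s\,\xi_2(-s^2)}+O(\varepsilon^2\mu).
\]
Thus, on such sets, $R=O(\varepsilon)$ and, for real $\omega$,
\begin{equation}
 \Im R(\jj\omega)=\varepsilon^2\omega\,\Phi(\omega^2,\xi)+O(\varepsilon^2\mu).
 \label{eq:ImR}
\end{equation}
By \eqref{eq:deltaR} and Rouch\'e's theorem, $\delta$ has exactly one root near each of $\pm\jj\sqrt t$, and no other root in the closed right half-plane. By \eqref{eq:ER}, $|E_r(\jj\omega)|=O(1)$ outside fixed neighborhoods of $\pm\sqrt t$.

\emph{The peak.} Near $\omega=\sqrt t$, write
\[
 Y(\omega):=\frac1{E_r(\jj\omega)}=\phi(\omega)f(\omega),\qquad
 f:=1-\frac{\omega^2}t+R(\jj\omega),\qquad
 \phi:=\frac{t(\jj\omega+2)}{\jj\omega\,(1-\jj\omega+R(\jj\omega))}.
\]
The function $Y$ is analytic in $(\omega,\mu,t,\xi)$, also at $\mu=0$, where it has a simple zero at $\sqrt t$. By the implicit function theorem, $|Y|^2$ has a unique minimizer $\omega_*$ on a fixed real neighborhood of $\sqrt t$, and $\omega_*$ is analytic in $(\mu,t,\xi)$. At $\omega_*$ the quotient $Y/Y'$ is purely imaginary. Therefore
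\[
 m_*:=-|Y'|\,\Im(Y/Y')\big|_{\omega=\omega_*}
\]
is analytic and satisfies $|m_*|=|Y(\omega_*)|$.

At the zero of $\Re f$ near $\sqrt t$, equation \eqref{eq:ImR} gives $Y=O(\varepsilon^2)$. Hence $f(\omega_*)=O(\varepsilon^2)$ and $\omega_*=\sqrt t+O(\varepsilon)$. At $\omega_*$ we consequently have
\[
 f'=-\frac2{\sqrt t}+O(\varepsilon),\qquad
 |Y'|=2\sqrt{\frac{t+4}{t+1}}+O(\varepsilon),\qquad
 \frac Y{Y'}=-\frac{\sqrt t}2f+O(\varepsilon^3).
\]
Together with \eqref{eq:ImR}, this yields $m_*=\varepsilon^2c(t)\bigl(\Phi(t,\xi)+O(\mu)\bigr)$. Thus $\Phi_\mu:=m_*/(\mu^{20}c(t))$ extends analytically to $\mu=0$, with value $\Phi$. Moreover, $\sup_\omega|E_r(\jj\omega)|=1/|m_*|$ for small $\mu$.

The complex zero of $Y$ near $\sqrt t$ is
\[
 \widetilde\omega=\omega_*-\frac Y{Y'}+O(m_*^2)=\omega_*+\frac{\jj m_*}{|Y'|}+O(m_*^2).
\]
The corresponding root $\jj\widetilde\omega$ of $\delta$ has negative real part exactly when $m_*>0$. This proves (i).

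\emph{Coprimeness.} By \eqref{eq:UV}, the only zeros of $N$ outside $\mathbb D$ are $\pm\jj\varepsilon^{-3}$, whereas the zeros of $N+D$ outside $\mathbb D$ are real. A common zero in $\mathbb D$ would be a zero of both polynomials $(1+\mu s)^{20}U$ and $(1+\mu s)^{20}(U+V)$. It would therefore be a zero of
\[
 \Gamma_N(\mu s)\bigl[\xi_1(-s^2)+\varepsilon s\,\xi_0(-s^2)\bigr].
\]
In $\mathbb D$ we have $\Gamma_N(\mu s)\ne0$ and $1/(2\mu)\le|s|\le3/(2\mu)$. Hence $|\xi_1(-s^2)|\ge\mu|s|^2-4\ge1$, while $\varepsilon s\,\xi_0(-s^2)=O(\mu)$. No common zero exists.
\end{proof}

The loop \eqref{eq:loop}--\eqref{eq:plant} is well posed, $QP_{\rm n}^{-1}$ is stable and proper, and $E_r$ is strictly proper. The maps from $r$ to $y$ and to $u$ are $N(1+\tau s)/\delta$ and $D(1+\tau s)/\delta$. When $N$ and $D$ are coprime, no unstable root of $\delta$ cancels from both. The examples below therefore satisfy the full hypotheses of Kim and Chen as well as Assumption~\ref{ass:standing}.

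\subsection{Encoding integers in the uncertainty box}

Let $q$ be a sufficiently large integer, and split $\theta$ into blocks $\vartheta^a\in[0,1]^{q-1}$. For a sequence $(f_\nu)_{\nu=0}^{q-1}$, define the affine function
\[
 \langle f_\nu\rangle_a:=f_0+\sum_{\nu=1}^{q-1}\vartheta^a_\nu(f_\nu-f_{\nu-1}).
\]
It equals $f_i$ at the vertex $e(i)$ whose first $i$ coordinates are one and whose other coordinates are zero.

Say that $F$ has a \emph{sharp minimum of slope $\gamma$} at $v$ if $F(\theta)-F(v)\ge\gamma\|\theta-v\|_1$ on the whole box. Lipschitz constants also refer to the $1$-norm. If $f_\nu$ decreases up to $\nu=i$ and then increases, in steps of size at least $\gamma$, then
\begin{equation}
 \langle f_\nu\rangle_a-f_i
 =\sum_\nu|f_\nu-f_{\nu-1}|\,|\vartheta^a_\nu-e(i)_\nu|
 \ge\gamma\|\vartheta^a-e(i)\|_1 .
 \label{eq:unimodal}
\end{equation}

Both examples use
\[
 M:=\frac{\langle\nu\rangle_1}q,\qquad K:=\frac{\langle\nu\rangle_2}{q^2},\qquad
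 S:=\frac{\langle\nu^2\rangle_1}{q^2}+\frac{\langle\nu^2\rangle_2}{q^4},
\]
and the identity
\begin{equation}
 G_\rho:=S+2(\rho-M)(\rho-K)-\rho^2=(\rho-M-K)^2+(S-M^2-K^2).
 \label{eq:G}
\end{equation}

\begin{lemma}[Two digits]\label{lem:digits}
\begin{enumerate}[label=(\roman*)]
\item If $\rho=m/q+k/q^2$ with $m,k\in\{0,\ldots,q-1\}$, then $G_\rho$ vanishes at $(e(m),e(k))$ and has a sharp minimum of slope $q^{-6}/16$ there.
\item If $q^2\rho$ is half of an odd integer, then $G_\rho\ge q^{-5}/8$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $m'$ be an integer nearest to $\langle\nu\rangle_1$, and let $d_1:=\|\vartheta^1-e(m')\|_1$. Then $|\langle\nu\rangle_1-m'|\le\min(d_1,1/2)$. By \eqref{eq:unimodal},
\[
 \langle\nu^2\rangle_1-\langle\nu\rangle_1^2
 =\langle(\nu-m')^2\rangle_1-(\langle\nu\rangle_1-m')^2\ge d_1/2 .
\]
Define $k'$ and $d_2$ in the same way for the second block. With $d:=d_1+d_2$ and $\rho':=m'/q+k'/q^2$, we obtain
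\[
 G_\rho\ge(\rho-M-K)^2+q^{-4}d/2,\qquad |M+K-\rho'|\le d/q .
\]
Suppose that $|\rho-\rho'|\ge q^{-2}/2$. If $d\le1/(4q)$, the square is at least $q^{-4}/16$. Otherwise the second term is at least $q^{-5}/8$. In both cases $G_\rho\ge q^{-5}/8$, which proves (ii).

In (i), this bound applies whenever $(m',k')\ne(m,k)$, and it suffices because the box has diameter less than $2q$. If $(m',k')=(m,k)$, use $G_\rho\ge q^{-4}d/2$.
\end{proof}

We will specify affine families $\xi(\theta)$ with $\xi_3\in[1,2]$ and with coefficients bounded by a fixed power of $q$. Replacing $(\xi_0,\xi_1,\xi_2)$ by $(\sigma^2\xi_0,\sigma\xi_1,\sigma\xi_2)$ brings such a family into $\Xi$ for small $\sigma$, and multiplies $\Phi$ by $\sigma^2$. An affine map from $\Theta$ into $\Xi$ has bounded partial derivatives. Hence, by Lemma~\ref{lem:realize}, both $\Phi_\mu-\Phi$ and its Lipschitz constant in $\theta$ are $O(\mu)$.

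To \emph{realize} the family, take $\sigma$ and then $\mu$ to be fixed, sufficiently negative powers of $q$, and use the plant \eqref{eq:plant}. Every sign of $\Phi$ that holds with margin $q^{-O(1)}$ then holds for $\Phi_\mu$. Likewise, every sharp minimum of slope $q^{-O(1)}$ persists at the same point. In both examples $\xi_1$ is nonconstant and its leading coefficient is a power of $q$, so Lemma~\ref{lem:realize}(ii) applies. We write $t_\nu:=1+\nu/q$.

\subsection{Size of the epigraph}

\begin{theorem}[The exponent four is optimal]\label{thm:lower4}
Take the loop \eqref{eq:loop} and $W=1$. For every large $q$ there is a plant family of order $26$ that satisfies Assumption~\ref{ass:standing}, has $p=4(q-1)$ parameters and integer data of length $O(\log p)$, and has the following properties.
\begin{enumerate}[label=(\roman*)]
\item There are $q^4$ vertices of $\Theta$, each of which is the unique worst-case parameter for all $\tau$ in some nondegenerate subinterval of $\Rs$. Any list of segments between vertices that reproduces $J$ therefore has at least $q^4/2$ members.
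\item In every quantifier-free description of $\operatorname{epi}J$ by real polynomials in $(\tau,g)$, the polynomials have at least $q^4$ monomials in total.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $z_\nu:=\nu q^{-10}$ and
\[
 x:=\langle(t-t_\nu)^2\rangle_3,\qquad \rho:=q^{11}\bigl(x-\langle z_\nu+z_\nu^2\rangle_4\bigr).
\]
For a small $\kappa>0$, define
\[
 \xi_3:=1+2\langle z_\nu\rangle_4,\quad
 \xi_0:=\xi_3+x+\langle z_\nu^2\rangle_4+\kappa S,\quad
 \xi_1:=\rho-M,\quad \xi_2:=-2\kappa(\rho-K).
\]
Then $\Phi=1+F_1+\kappa F_2$, where
\[
 F_1:=\frac{x+\langle z_\nu^2\rangle_4}{\xi_3},\qquad
 F_2:=\frac S{\xi_3}+\frac{2(\rho-M)(\rho-K)}{\xi_3^2}.
\]
By \eqref{eq:unimodal}, $F_1\ge0$. On $[1,2]\times\Theta$, both $|F_2|$ and its Lipschitz constant in $\theta$ are at most $q^{O(1)}$. Let $\kappa$ be a fixed negative power of $q$ such that both bounds for $\kappa F_2$ are at most $q^{-20}/8$. Then $\Phi\ge1/2$.

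Fix $m,k,i,l\in\{0,\ldots,q-1\}$, and set
\[
 v:=(e(m),e(k),e(i),e(l)),\quad \widehat\rho:=\frac mq+\frac k{q^2},\quad
 \widehat t:=t_i+\sqrt{z_l+z_l^2+q^{-11}\widehat\rho}\in[1,2].
\]
We show that $\Phi(\widehat t,\xi(\cdot))$ has a sharp minimum at $v$.

The function $F_1$ involves only blocks three and four. At $(e(i),e(l))$ we have $\rho=\widehat\rho$, and $F_1$ takes the value $\varphi:=z_l+q^{-11}\widehat\rho/(1+2z_l)$. In general,
\[
 \xi_3(F_1-\varphi)=\langle(\widehat t-t_\nu)^2\rangle_3+\langle(z_\nu-\varphi)^2\rangle_4-\varphi-\varphi^2 .
\]
Since $|\widehat t-t_i|\le1/(4q)$ and $|\varphi-z_l|\le q^{-11}$, the two sequences satisfy \eqref{eq:unimodal} at $i$ and $l$, respectively, with $\gamma=q^{-20}/2$. Thus $F_1$ has a sharp minimum of slope $q^{-20}/4$ at $(e(i),e(l))$.

With those two blocks fixed at $(e(i),e(l))$, identity \eqref{eq:G} gives
\[
 \xi_3^2F_2=G_{\widehat\rho}+\widehat\rho^{\,2}+2z_lS .
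\]
The last term has Lipschitz constant at most $4q^{-10}$. By Lemma~\ref{lem:digits}(i), $F_2$ has a sharp minimum of slope $q^{-6}/128$ at $(e(m),e(k))$ as a function of the first two blocks.

Now move from an arbitrary $\theta$ to $v$, changing blocks three and four first. By the choice of $\kappa$,
\[
 \Phi(\widehat t,\xi(\theta))-\Phi(\widehat t,\xi(v))
 \ge\min\Bigl(\frac{q^{-20}}8,\frac{\kappa q^{-6}}{128}\Bigr)\|\theta-v\|_1 .
\]

Realize the family. Its coefficients are integers of size $q^{O(1)}$ divided by a common fixed power of $q$, so $\beta=O(\log p)$. By Lemma~\ref{lem:realize}, $[1/2,1]\subset\Rs$. The sharp minimum of $\Phi_\mu$ at $v$ persists for $t$ near $\widehat t$, because the gradient in $\theta$ is continuous in $t$. Hence $v$ is the unique maximizer of $\|E_r\|_\infty$ on an interval of $\tau$. A segment between vertices contains at most two vertices, so (i) follows.

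For (ii), let $J_v(\tau):=\|E_r(\cdot;\tau,v)\|_\infty^2$. By Lemma~\ref{lem:realize}, these $q^4$ positive functions are analytic on $[1/2,1]$. By (i), they are pairwise distinct, and each graph contains an arc of the boundary of $\operatorname{epi}J$.

At every boundary point, some nonzero polynomial of the description vanishes, since otherwise the truth value would be locally constant. One polynomial therefore vanishes at infinitely many points of the arc. By analyticity, it vanishes on the entire graph of $J_v$ over $[1/2,1]$.

Choose $\tau$ in this interval such that the $J_v(\tau)$ are distinct and no nonzero polynomial of the description vanishes identically in $g$. As polynomials in $g$, they have together at least $q^4$ positive roots. By Descartes' rule of signs, each has more monomials than positive roots. This proves (ii).
\end{proof}

\subsection{Number of stability intervals and optimizer components}

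\begin{theorem}[The exponent three is optimal]\label{thm:lower3}
Take the loop \eqref{eq:loop}. For every large $q$ there are a plant family of order $26$ with $p=3(q-1)$ parameters and a stable proper second-order weight, both with rational coefficients, such that Assumption~\ref{ass:standing} holds and each of $\Rs$ and $\mathcal T^\star$ has at least $q^3$ components.
\end{theorem}

\begin{proof}
\emph{Stability intervals.} Put $\rho_\nu:=q^5(t-t_\nu)$, $\rho:=\langle\rho_\nu\rangle_3$, and $\psi(x):=q^{-6}x^4-x^2$. Define
\[
 \xi_3:=1,\quad \xi_0:=S+\langle\psi(\rho_\nu)\rangle_3-2q^{-6},\quad
 \xi_1:=\rho-M,\quad \xi_2:=-2(\rho-K).
\]
Then
\[
 \Phi=S+2(\rho-M)(\rho-K)+\langle\psi(\rho_\nu)\rangle_3-2q^{-6}.
\]
Let $t=t_i+q^{-5}\widehat\rho$ with $\widehat\rho\in[0,1)$, so that $\rho_\nu=\widehat\rho+(i-\nu)q^4$. Each step away from $\nu=i$ increases $|\rho_\nu|$ from some $a$ to some $b\ge a+q^4-2$. For large $q$,
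\[
 \psi(b)-\psi(a)=(b^2-a^2)\bigl(q^{-6}(a^2+b^2)-1\bigr)\ge q^{10}/2 .
\]
On the other hand, $|\rho|\le q^5$ on $\Theta$, so $2(\rho-M)(\rho-K)$ has Lipschitz constant at most $5q^9$ in $\vartheta^3$. By \eqref{eq:unimodal}, $\Phi$ is minimized at $\vartheta^3=e(i)$, whatever the other blocks are. Identity \eqref{eq:G} now gives
\[
 \min_{\theta\in\Theta}\Phi=\min_{\vartheta^1,\vartheta^2}G_{\widehat\rho}+q^{-6}(\widehat\rho^{\,4}-2).
\]
By Lemma~\ref{lem:digits}, this is at most $-q^{-6}$ when $q^2\widehat\rho$ is an integer. It is at least $q^{-5}/8-2q^{-6}\ge q^{-6}$ when $q^2\widehat\rho$ is half of an odd integer.

Realize the family. As $i$ and $\widehat\rho$ vary, we obtain $2q^3$ time constants that lie alternately outside and inside $\Rs$. The $q^3$ stable ones form a set $\mathcal S$, and they belong to different components of $\Rs$.

\emph{Optimizers.} We choose the weight so that every point of $\mathcal S$ is optimal. The numerator $N$ has a double zero at $\jj\omega_1$, where $\omega_1:=\varepsilon^{-3}$, for every $\theta$. Hence so does $T_{yr}$, for every $\tau\in\Rs$. Since $T_{\rm n}=1/(s+2)$, the function $E_r/T_{\rm n}=(s+2)T_{yr}-1$ equals $-1$ at $\jj\omega_1$.

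On the compact set $\mathcal S\times\Theta$, this function is uniformly bounded on the imaginary axis and equals $-1+O((\omega-\omega_1)^2)$ near $\omega_1$, with a constant depending on $q$. There is consequently a rational $\alpha>0$ such that
\[
 \Bigl|\frac{E_r}{T_{\rm n}}(\jj\omega)\Bigr|^2\le1+\frac1{\alpha^2}\Bigl(\omega-\frac{\omega_1^2}\omega\Bigr)^2
 \qquad(\omega>0,\ \tau\in\mathcal S,\ \theta\in\Theta).
\]
Take
\[
 W(s):=\frac{\alpha s(s+2)}{s^2+\alpha s+\omega_1^2}.
\]
The right-hand side of the preceding inequality is exactly $|WT_{\rm n}(\jj\omega)|^{-2}$. Thus $J\le1$ on $\mathcal S$. Evaluation at $\omega_1$ gives $J\ge1$ on all of $\Rs$. Therefore $g^\star=1$ and $\mathcal S\subset\mathcal T^\star\subset\Rs$, which proves the claim.
\end{proof}

\section{Discussion}

\subsection{What is optimal}

At any fixed order bound $n\ge26$, the worst-case size of a shortest quantifier-free description of the epigraph, measured in monomials, is of exact order $p^4$. The same holds for a shortest list of edges that reproduces $J$. For coefficients of logarithmic length, Theorem~\ref{thm:main} constructs the epigraph in optimal time up to a polylogarithmic factor. The worst-case numbers of components of $\Rs$ and of $\mathcal T^\star$ are of exact order $p^3$.

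The time needed to list $\mathcal T^\star$ without constructing the epigraph is not settled: it lies between the output size $\Omega(p^3)$ and the bound of Theorem~\ref{thm:main}. We prove no lower bound for computing $g^\star$ alone.

\subsection{Additional performance channels}

The list $\mathcal E$ does not depend on the nominal model, controller, filter, or weight. The proofs of Theorems~\ref{thm:edge} and~\ref{thm:main} apply to any proper scalar channel whose numerator has the form $c_1N+c_2D$ and whose denominator is $\delta$ times a fixed Hurwitz polynomial. The cubic bound on sublevel sets uses the identity \eqref{eq:riccati} and is claimed only for the recovery channel.

\subsection{Computational scope}

The exponents of $n$ and $L$ are inherited from general quantifier elimination and have not been optimized. No implementation is reported. The lower-bound plants have extremely light closed-loop damping, and they describe the worst case rather than typical designs. The upper bounds rely on affine dependence over a box.

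\section{Conclusion}

For SISO plants with affine box uncertainty and a characteristic polynomial of fixed degree, the globally optimal $Q$-filter time constants can be computed exactly, from rational data, in polynomial time. At fixed order, the performance epigraph has size $O(p^4)$, while the stability domain and the optimizer set have $O(p^3)$ components. Plants of order $26$ with a first-order filter attain both rates.

\end{document}
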